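# Against an Equal Selfish Pool, Insightful Mining Jumps at One Third

Claude

*Autonomous unpublished manuscript*

## Abstract

The revenue of a lone selfish miner rises continuously to 100% as its mining power approaches one half. Zhang, Li, Li, Kong and Deng introduced insightful mining, in which a further pool spies on the selfish pool and withholds blocks against it. Their simulations give the insightful pool most of the revenue once the two pools each hold more than 1/3 of the power. How this takeover sets in appears not to have been studied.

In this paper, we prove that it sets in discontinuously. When both pools have power $a$, insightful mining earns less than 39% for $a\le 1/3$ and exactly 100% for $1/3<a<1/2$. Among all distributions of power in which the selfish pool is a minority, this is the only discontinuity. We then show that a jump persists under optimal play against the classic selfish strategy with uniform tie-breaking. For $a\le 1/3$, a fully informed pool that mines on published blocks or its own has a share of the longest chain at most $1-c$, for a small absolute constant $c>0$. Finally, the revenue of insightful mining approaches the jump with the irrational exponent $1-\frac3\pi\arctan\frac{\sqrt3}{4}$, so it is not an algebraic function of $a$.

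## 1 Introduction

In Bitcoin, miners compete to extend the longest chain, and each is paid for its blocks on that chain. If everyone follows the protocol, revenue is proportional to mining power. Eyal and Sirer [2] showed that a pool can do better by selfish mining, that is, by hiding blocks and releasing them at the right moments. Its revenue is a rational function of its power and tends to 1 as the power tends to 1/2. A pool that is almost strong enough to take the whole chain therefore takes almost all of it.

Zhang et al. [1] added a third player. Their *insightful pool* learns the selfish pool's hidden lead through an undercover miner, and withholds blocks of its own. They proved that it outearns a selfish pool of the same power. Their proof splits according to whether a two-dimensional Markov chain has a stationary distribution, without deciding when it does. In simulations, they were surprised to find that the insightful pool collects most of the revenue when the common power exceeds 1/3.

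The single-attacker picture suggests a steep but continuous rise. We ask whether that picture is right.

> *Does an insightful pool that is almost strong enough to take the whole chain take almost all of it?*
> *And if it does not, can a better strategy do so?*

### 1.1 Our Contributions

When the two pools have the same power $a$, both answers are no. Throughout, the selfish pool has less than half of the power and follows the strategy of [2], and the honest pool breaks ties uniformly.

We first prove that the revenue of insightful mining is at most $7/18$ for $a\le1/3$ and equals 1 for $a>1/3$ (Theorem 3.2). At $a=1/3$ it lies between 38.3% and 38.6%. For unequal pools, we determine exactly when the revenue is 1, and show that it is continuous except where all three pools are equal (Theorem 3.3). This also settles when the chain of [1] has a stationary distribution.

Then we let the third pool use an arbitrary strategy. It knows the entire history, may keep any number of branches of any length, and may persist on a losing branch. It mines only on published blocks or its own. We prove that its share of the longest chain is at most $1-c$ for all $a\le 1/3$, where $c>0$ is an absolute constant (Theorem 4.1). So the optimal revenue jumps too. Our constant is very small, and we do not determine the size of this second jump.

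Finally, we find the exact order at which the revenue of insightful mining approaches the jump (Theorem 5.1). The exponent is irrational, which rules out any algebraic formula like that of [2].

| Equal powers $a$ | $a\le 1/3$ | $1/3<a<1/2$ |
|---|---|---|
| Insightful mining | at most $7/18$ | $1$ |
| Best strategy in the class of Section 4.1 | at most $1-c$ | $1$ |

### 1.2 Related Work

After [1], the closest work is that of Gal and Szabo [3]. They observed that a selfish pool slows the chain down, computed the reduced growth rate $g$, and showed that a pool of power strictly above $g$ can take every block by mining privately. The threshold $g$ in Theorem 3.3, and the reason for takeover above it, are theirs. Our results concern what happens on and below this threshold. A pool as large as the selfish pool is never strictly above it, so their criterion does not decide the equal-power case.

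For a single attacker, Sapirshtein et al. [4] computed near-optimal strategies from truncated Markov decision processes. Lee [5] recently corrected their upper bounds and proved that an optimal stationary policy exists. For several attackers, Marmolejo-Cossío et al. [6] and Bai et al. [7] obtained formulas by bounding the length of private chains. Both [1] and [7] also optimize a fully informed pool numerically, again with bounded lengths. The jump arises from arbitrarily long private chains, so we work without truncation.

Several of our tools are classical. Martingales were applied to selfish mining in [8]. Quadratic Lyapunov functions for walks in a quadrant are treated in [9]. Fractional powers of a complex coordinate were used for reflected Brownian motion by Varadhan and Williams [10], and for reflected walks in [11]. One step of Section 4 is a martingale ratio inequality in the style of [12]. We prove the versions that we need.

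## 2 Preliminaries

### 2.1 Blocks and Revenue

There is a selfish pool $S$, a third pool $I$, and an honest pool $H$. Their powers are $\alpha$, $\beta$ and $h=1-\alpha-\beta$. All three are positive, and $\alpha<1/2$. In each time slot, one pool finds a block, independently and with probability equal to its power. Communication is instantaneous.

Let $L$ be the greatest height of a published block. Each honest block extends a uniformly random published block of height $L$ and is published immediately.

The *ledger* after $n$ slots is a longest chain among all blocks, published or not, with ties broken in favor of the third pool. The relative revenue of the third pool is
$$RREV=\mathbb E\Big[\liminf_{n\to\infty}\ \big(\text{fraction of the ledger after $n$ slots that it owns}\big)\Big].$$
Zhang et al. count settled rewards instead. The two definitions agree when forks have length $o(n)$, and the proof of Proposition 3.1 shows that they always agree for insightful mining.

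### 2.2 Selfish Mining

Let $N\ge L$ be the height of the block on which the selfish pool mines. It has $x=N-L$ hidden blocks and behaves as follows.

- **(S1)** It moves to each block that it finds and hides that block. The exception is a public tie with $x=0$, where it publishes the block at once.
- **(S2)** Suppose another pool raises $L$. If now $N-L\ge2$, it publishes its branch up to height $L$. If $N-L\in\{0,1\}$, it publishes the whole branch. If $N<L$, it moves to a published block of height $L$.
- **(S3)** It never leaves a block of its own for another block of the same height.

### 2.3 Insightful Mining

Insightful mining [1] is a strategy for the third pool. Play proceeds in rounds, each starting from a chain on which all pools agree.

If the first block is honest, the round ends. If it is selfish, the insightful pool mines publicly against the selfish branch for the rest of the round. If the insightful pool finds the first block, it hides it, and publishes it into a tie if another pool finds the second. If it finds both, it keeps hiding until its branch is only one block above $N$, and then publishes everything.

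We write $RREV_{IM}(\alpha,\beta)$ for its revenue, and $R(a)=RREV_{IM}(a,a)$.

## 3 The Revenue of Insightful Mining

### 3.1 Markov Reward Process

Consider a round in which the insightful pool finds the first two blocks. Let $z+1$ be its lead over $N$. As in [1], write $x=0'$ when the selfish and honest branches are tied in public. By items 15–24 of [1, Table 1], the pair $(x,z)$ moves as follows.

| $x$ | $I$ finds a block | $S$ finds a block | $H$ finds a block |
|---|---|---|---|
| $0$ | $(0,z+1)$ | $(1,z-1)$ | $(0,z-1)$ |
| $0'$ | $(0',z+1)$ | $(0,z-1)$ | $(0,z-1)$ |
| $1$ | $(1,z+1)$ | $(2,z-1)$ | $(0',z)$ |
| $2$ | $(2,z+1)$ | $(3,z-1)$ | $(0,z)$ |
| $\ge3$ | $(x,z+1)$ | $(x+1,z-1)$ | $(x-1,z)$ |

This walk starts at $(0,1)$, and the round ends at the first time $T$ with $z=0$. Let $U=\beta\,\mathbb E[T]$, the expected number of further blocks that the insightful pool finds in the round. The *free walk* follows the same table without stopping at $z=0$.

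**Proposition 3.1.** *Let*
$$r=\alpha\beta h+\alpha\beta(1-\alpha+3\beta)+\tfrac12\beta h(1+3\beta)+2\beta^2,\qquad s=1+\alpha+\beta+\frac{\alpha^3}{1-2\alpha}.$$
*If $U=\infty$, then $RREV_{IM}=1$. Otherwise*
$$RREV_{IM}=\frac{r+\beta^2U}{s+\beta^2U}<1.$$

*Proof.* Rounds are independent, and each is of one of four kinds.

- With probability $h$, it adds one honest block.
- With probabilities $\alpha h$, $2\alpha\beta$ and $\beta h$, it leads to a tie between $S$ and $H$, $S$ and $I$, or $I$ and $H$. It then adds two blocks. The insightful pool gets $\beta$, $\frac{1-\alpha+3\beta}2$ and $\frac{1+3\beta}2$ of them in expectation, respectively [1, Table 1, items 4, 6, 13].
- With probability $\alpha^2$, it adds only selfish blocks, $2+\frac{\alpha}{1-2\alpha}$ in expectation.
- With probability $\beta^2$, it adds only insightful blocks, $2+U$ in expectation.

Thus a round adds $s+\beta^2U$ blocks in expectation, of which $r+\beta^2U$ are insightful. If $U<\infty$, rounds have finite mean duration, and the strong law gives the formula.

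Suppose $U=\infty$. The other pools gain $O(k)$ blocks in the first $k$ rounds almost surely. Either some round never ends and gives the insightful pool infinitely many blocks, or its gain grows faster than linearly in $k$. In both cases its share tends to 1. $\square$

### 3.2 The Jump Theorem

**Theorem 3.2.** *Let $\alpha=\beta=a$. Then*

1. *$R(a)\le 7/18$ for $0<a\le 1/3$;*
2. *$41/107\le R(1/3)\le 62/161$;*
3. *$R(a)=1$ for $1/3<a<1/2$.*

For a function $F$ of the state, let $\nabla_IF$, $\nabla_SF$ and $\nabla_HF$ be its increments under the three moves, and let $\mathcal LF$ be their sum. When $\alpha=\beta=a$, the expected increment of $F$ in one slot is
$$a\,\mathcal LF+(h-a)\nabla_HF. \tag{1}$$
We replace $x$ by the coordinate
$$\xi(0)=1,\qquad \xi(0')=\tfrac45,\qquad \xi(1)=\tfrac75,\qquad \xi(x)=x\quad(x\ge2),$$
and define
$$w=2z+5\xi,\qquad f=z(z+5\xi)+\mathbf 1[x=1].$$
Their increments are as follows.

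| $x$ | $\nabla_Iw,\ \nabla_Sw,\ \nabla_Hw$ | $\nabla_If$ | $\nabla_Sf$ | $\nabla_Hf$ |
|---|---|---|---|---|
| $0$ | $2,\ 0,\ -2$ | $2z+6$ | $-5$ | $-2z-4$ |
| $0'$ | $2,\ -1,\ -1$ | $2z+5$ | $-z-4$ | $-z-4$ |
| $1$ | $2,\ 1,\ -3$ | $2z+8$ | $z-10$ | $-3z-1$ |
| $\ge2$ | $2,\ 3,\ -5$ | $2z+1+5x$ | $3z-4-5x$ | $-5z$ |

In every row, $\mathcal Lw=0$ and $\mathcal Lf=-3$.

The table explains the jump. The insightful pool keeps hiding as long as $w>5\xi$. With three equal pools and $x\ge2$, neither side has a drift. However, the squared increments of $w$ sum to 38, while those of $5\xi$ sum to 50. This difference in variance ends the round in finite expected time.

*Proof of Theorem 3.2 (1).* Here $h\ge a$ and $\nabla_Hf<0$, so by (1) the drift of $f$ is at most $-3a$. Since $f\ge0$ and $f(0,1)=6$, we get $3a\,\mathbb E[T\wedge n]\le6$ for all $n$. Hence $U\le2$.

The formula in Proposition 3.1 increases with $U$. With $r=\frac a2+\frac92a^2-3a^3$, we compute
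$$7(s+2a^2)-18(r+2a^2)=\frac{(1-3a)(7+12a-77a^2+36a^3)}{1-2a}.$$
The concave function $7+12a-77a^2$ is positive at $0$ and at $1/3$, so the right side is nonnegative. $\square$

*Proof of Theorem 3.2 (2).* At $a=1/3$, the process $w$ is a martingale with bounded increments, and $\mathbb E[T]\le6$. By Doob's inequality, $\sup_{t\le T}w_t^2$ is integrable. Since $0\le f\le w^2$, optional stopping applies to $f$ and gives
$$3U=6-u,\qquad\text{where } u=\Pr[x_T=1]. \tag{2}$$
The event $x_T=1$ means that the walk leaves $(0,1)$ by a selfish block. This happens in the first slot with probability $1/3$. Leaving $(0,1)$ by an honest block is a disjoint and equally likely event, so $1/3\le u\le1/2$. Thus $11/6\le U\le17/9$. Proposition 3.1 reads $R(1/3)=(5+U)/(16+U)$, which gives the bounds. $\square$

*Proof of Theorem 3.2 (3).* Now $h<a$, so in the free walk $x$ is transient. Let $K_t$ count the honest blocks found by time $t$ while $x\in\{0,0'\}$. Then $\mathbb E[K_\infty]<\infty$.

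Suppose $\mathbb E[T]<\infty$. The same then holds from every $(0,k)$, since this state is reached with positive probability. From $(0,k)$ we have $z_t=k+I_t-S_t-K_t$, where $I_t$ and $S_t$ count the blocks of the two pools. Wald's identity gives $k=\mathbb E[K_T]\le\mathbb E[K_\infty]$, which fails for large $k$. Hence $U=\infty$. $\square$

### 3.3 Takeover Characterization

We now allow $\alpha\ne\beta$. If $\alpha\ge h$, let $g=\alpha$. If $\alpha<h$, let
$$g=\alpha+\theta(h-\alpha),\qquad \theta=\frac{1-2p^2+p^3}{1-4p^2+2p^3},\qquad p=\frac{\alpha}{\alpha+h}.$$
This is the growth rate of [3], rearranged. It is continuous in $(\alpha,\beta)$.

**Theorem 3.3.** *For $\alpha<1/2$, we have $RREV_{IM}(\alpha,\beta)=1$ if and only if $\beta\ge g$ and $(\alpha,\beta)\ne(1/3,1/3)$. Moreover, $(1/3,1/3)$ is the only point at which $RREV_{IM}$ is discontinuous.*

A round has finite mean duration exactly when $U<\infty$, so the theorem has the following corollary.

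**Corollary 3.4.** *For $\alpha<1/2$, the Markov chain of [1] has a stationary distribution if and only if $\beta<g$ or $\alpha=\beta=1/3$.*

*Proof of Theorem 3.3.* When $\alpha<h$, define
$$\varphi(0)=0,\quad \varphi(0')=\frac{g-\alpha-h}{\alpha+h},\quad \varphi(1)=\frac{\alpha+h-g}{\alpha},\quad \varphi(x)=\theta(x-1)\quad(x\ge2).$$
Then $z+\varphi(x)$ has drift $\beta-g$ in every state. For $x\ne1$ this is immediate. For $x=1$ it reduces to the equation that defines $\theta$.

**Case 1: $\beta<g$.** If $\beta<\alpha$, then $z$ has drift at most $\beta-\alpha<0$. Otherwise $g>\alpha$, so $\alpha<h$ and $z+\varphi$ has negative drift. Either function has bounded increments and is bounded below before $T$. By Azuma's inequality, $\Pr[T>t]$ decays exponentially, uniformly in a neighborhood of $(\alpha,\beta)$. Each $\Pr[T>t]$ is a polynomial in $(\alpha,\beta)$. Hence $U=\beta\sum_{t\ge0}\Pr[T>t]$ is finite and continuous here.

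**Case 2: $\beta>g$.** In the free walk, $z_t/t\to\beta-g$ almost surely. For $\alpha<h$, this follows from the drift of $z+\varphi$ and from $x_t/t\to0$. For $\alpha\ge h$, it holds because $x$ spends a vanishing fraction of the time in $\{0,0'\}$. So for large $k$, the walk from $(0,k)$ never reaches $z=0$ with positive probability. Hence $U=\infty$.

**Case 3: $\beta=g$ and $\alpha>h$.** Then $\alpha=\beta>1/3$, and $U=\infty$ by Theorem 3.2 (3).

**Case 4: $\beta=g$ and $\alpha<h$.** Cut the free walk at the successive times when $x=0$. The pieces are i.i.d., and their durations have exponential tails. Their $z$-increments have positive variance and mean zero, since $z+\varphi$ is a martingale. By Donsker's theorem, $z$ rescales to a driftless Brownian motion.

It follows that there are $k_0$ and $c_0>0$ such that, for $k\ge k_0$, the walk from any $(0,k')$ with $k'\ge k$ has two properties. It survives $k^2$ slots with probability at least $c_0$. It also reaches some $(0,k'')$ with $k''\ge2k$ before $T$ with probability at least $1/3$. Applying the second property $j$ times and then the first gives
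$$\mathbb E[T]\ge\beta^{k_0-1}\,3^{-j}\,c_0\,4^jk_0^2$$
for every $j$. Hence $U=\infty$.

The only remaining point is $(1/3,1/3)$, which Theorem 3.2 covers. Finally, $U$ is a sum of nonnegative continuous functions, so it tends to infinity at every point where it is infinite. Proposition 3.1 then gives continuity in Cases 2–4. $\square$

## 4 The Jump under Arbitrary Strategies

Insightful mining never persists on a losing branch, and the numerical optimization in [1] finds that persisting helps. In this section we show that no such improvement removes the jump.

### 4.1 Strategy Space

The honest and selfish pools behave as in Section 2. The third pool observes the entire history, including the selfish pool's hidden blocks. Before each slot, it may publish any of its blocks together with their ancestors. It then mines on any published block or any block of its own. Its choices may be randomized.

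This class allows adopting, overriding, matching and waiting, on any number of branches. Let $R^*(\alpha,\beta)$ be the supremum of $RREV$, as defined in Section 2.1, over the class.

### 4.2 The Barrier Theorem

**Theorem 4.1.** *There is an absolute constant $c>0$ such that $R^*(a,a)\le1-c$ for all $0<a\le1/3$.*

Since $RREV_{IM}\le R^*\le1$, Theorems 3.3 and 4.1 give the following corollary.

**Corollary 4.2.** *The function $R^*(a,a)$ jumps from at most $1-c$ to $1$ at $a=1/3$. At every point of the curve $\beta=g$ other than $(1/3,1/3)$, the function $R^*$ is continuous and equals 1.*

The proof has two steps. The selfish pool is the first to reach a constant fraction of all heights, whatever the third pool does. The third pool can win these heights only from behind, and it cannot do that often without losing many blocks.

Fix $a\in[1/4,1/3]$, a strategy, and a horizon of $n$ slots. Let $D$ be the number of ledger blocks that the third pool does not own, and let $O$ be the number of its blocks off the ledger. The ledger is at least as long as the number of selfish blocks, and the two pools have equal power. Therefore
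$$\mathbb E[O]\le\mathbb E[D]. \tag{3}$$

A height is *claimed* if the first block found at that height is selfish. A block of the third pool is *late* if its height is claimed. It is *stranded* if it is late and the selfish pool wins the next slot, within the horizon. Let $Z$ be the number of stranded blocks.

**Claim 4.3.** $\mathbb E[Z]\ge a\,\big(an/14-\mathbb E[D]-1\big)$.

*Proof.* Let $J$ be the greatest height of a block of the third pool, initially 0, and let $y=J-N$. In this proof, a public tie counts as $x=0$. Put $q(0)=0$, $q(1)=1$ and $q(x)=2x-2$ for $x\ge2$. Writing $t_+=\max\{t,0\}$, define
$$G(x,y)=(q+8y)_+^2-56y_+^2+22y_++5\cdot\mathbf 1[x=1].$$
For $y\ge0$, this equals $8y^2+16qy+q^2+22y+5\cdot\mathbf 1[x=1]$. So $G$ is nonnegative and nondecreasing in $y$. Also $G(x',y)\le G(x,y)$ whenever $x'\le x$ and $x'\ne1$.

By (S2), an honest block or a publication by the third pool never increases $y$. It either leaves $x$ unchanged or lowers it to a value other than 1. Neither event increases $G$.

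Since $h\ge a$, the drift of $G$ in a slot is therefore at most $a$ times the sum of its increments under the three possible finders. A block of the third pool keeps $x$ and raises $y$ to at most $\max\{y,-x\}+1$. After a selfish block, $G$ is at most $G(x+1,y-1)$. For $y\ge1$, we obtain these upper bounds on the increments.

| $x$ | $I$ | $S$ | $H$ |
|---|---|---|---|
| $0$ | $16y+30$ | $-24$ | $-16y-14$ |
| $1$ | $16y+46$ | $-48$ | $-16y-6$ |
| $\ge2$ | $16y+16q+30$ | $16y-12q-42$ | $-32y-4q+4$ |

Each row sums to $-8$. For $y\le0$, the sum is at most 104:

- If $x\ge2$ and $y\ge-x$, then $q+8y$ changes by at most $8$, $-6$ and $-2$. Using $(t+d)_+^2\le t_+^2+2t_+d+d^2$, the first term of $G$ contributes at most $64+36+4$. The other terms do not increase.
- If $x\ge2$ and $y<-x$, then $G=0$ before and after the slot.
- If $x\le1$, the three increments are at most $G(1,1)=52$, $5$ and $0$.

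Thus the drift is at most $a(-8+112\cdot\mathbf 1[y\le0])$. As $G$ starts at 0 and stays nonnegative, the expected number of slots that begin with $y\le0$ is at least $n/14$.

In such a slot no block is higher than $N$, so a selfish block claims a new height. The expected number of claimed heights is therefore at least $an/14$. At each of them, the ledger's block is either counted by $D$ or late. Each late block found before slot $n$ is stranded with probability $a$. $\square$

**Claim 4.4.** *There is an absolute constant $C$ such that $\mathbb E[Z]\le C\sqrt{n\,\mathbb E[O]}+1$.*

*Proof.* Just after the slot that strands a block $b$, that block has no child and its height is below $N$. Indeed, when this slot begins, either $N$ already exceeds the height of $b$, or by (S3) the selfish pool is still on its own block at that height.

We follow the attempt to rescue $b$ over a period called a *chase*, which starts at this moment. We count $b$ among its own descendants.

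*The deficit.* Let the counter $i$ start at the height of $b$. Increase it by one whenever the third pool finds a block, and whenever $i=L$ and the honest pool extends a descendant of $b$. Define
$$\Delta=N-i+2(L-i)_+.$$
Initially $\Delta\ge1$, and $\Delta\ge1$ implies $i<N$. As long as each slot begins with $i<N$, induction shows that every descendant of $b$ has height at most $i$. In particular, the selfish pool does not mine on a descendant of $b$.

Suppose $i=L<N$. At most one descendant at height $i$ belongs to the third pool, since each of its blocks raises $i$. At most one is honest, and none is selfish. The selfish branch has a published block at height $L$, which does not descend from $b$. So an honest block extends a descendant of $b$ with probability at most $2/3$.

*A martingale below the deficit.* Let $X$ start at 1 and change as follows, using extra randomness where needed.

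| Start of slot | $I$ | $S$ | $H$ |
|---|---|---|---|
| $i>L$ | $-1$ | $+1$ | $0$ |
| $i=L$ | $-1$ | $+1$ | $-1$ with probability $2/3$, otherwise $+2$ |
| $i<L$ | $-3$ | $+1$ | $+2$ with probability $a/h$, otherwise $0$ |

In the middle row, couple the choice so that $-1$ is taken whenever the honest block extends a descendant of $b$. The increments have mean zero and variance at least $2a\ge1/2$. Each is at most the corresponding increment of $\Delta$. Publications can only raise $N$ and $L$, so $X\le\Delta$ throughout.

*Ending a chase.* The *blocks of the chase* are $b$ and the blocks that the third pool finds during it. Let $m$ be their number. The chase ends as soon as $X\le0$, or half of its blocks do not descend from $b$, or the horizon is reached. The first chase belongs to the first stranded block. Each later chase belongs to the first stranded block found after the previous chase ended.

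Let chase $j$ last $\tau_j$ slots and end with values $X_j$ and $m_j$. Every stranded block is a block of some chase, and only the last chase can have $\tau_j=0$. Hence
$$Z\le\sum_j(\tau_j+1)\le2\sum_j\tau_j+1. \tag{4}$$

Call a chase *failed* if $X_j\ge1$. At least half of the blocks of a failed chase are off the ledger. To see this, suppose first that exactly half descend from $b$. If the ledger contains $b$, it misses the other half, and otherwise it misses this half. In the remaining case, the chase ends at the horizon with most of its blocks descending from $b$. Every descendant is then lower than $N$, so the ledger does not contain $b$. Therefore
$$\sum_{j\text{ failed}}m_j\le2O. \tag{5}$$

*Two moment estimates.* During a chase, $X(X+2)$ has drift at least $1/2$. A chase that does not fail ends with $X\in\{-2,-1,0\}$, where $X(X+2)\le0$. For $X\ge1$ we have $X(X+2)\le3X^2$. Thus
$$\mathbb E\sum_j\tau_j\le6\,\mathbb E\sum_{j\text{ failed}}X_j^2. \tag{6}$$

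Next, for $X\ge1$ the drift of $X^4$ is at most $54X^2+108X+81\le243X^2$. With probability $a\ge1/4$, the count $m$ increases by one while $X$ falls by at most 3. So for $X\ge6$, the drift of $X^4/m$ is at most
$$\frac{243X^2}{m}-\frac14\cdot\frac{(X/2)^4}{2m^2}=243v-\frac{v^2}{128},\qquad v=\frac{X^2}m.$$
This is bounded above by an absolute constant, and so is the drift for $X\le5$. Hence $\mathbb E\sum_jX_j^4/m_j\le C_1n$. By Cauchy–Schwarz and (5),
$$\mathbb E\sum_{j\text{ failed}}X_j^2\le\Big(\mathbb E\sum_j\frac{X_j^4}{m_j}\Big)^{1/2}\Big(\mathbb E\sum_{j\text{ failed}}m_j\Big)^{1/2}\le\sqrt{2C_1n\,\mathbb E[O]}.$$
Combining this with (4) and (6) proves the claim. $\square$

*Proof of Theorem 4.1.* The ledger is at least as long as the number of honest blocks. So for $a<1/4$ we have $RREV\le a/h<1/2$.

For $a\in[1/4,1/3]$, the two claims and (3) give
$$\frac n{224}\le\mathbb E[D]+C\sqrt{n\,\mathbb E[D]}+2.$$
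Hence $\mathbb E[D]\ge cn$ for all large $n$, with an absolute constant $c\in(0,1/2)$. The third pool's share of the ledger is at most $1-D/n$, and Fatou's lemma gives $RREV\le1-c$. $\square$

## 5 The Critical Exponent

We return to insightful mining with $\alpha=\beta=a$. Let
$$\omega=\arctan\frac{\sqrt3}4,\qquad \kappa=1-\frac{3\omega}\pi\approx0.61.$$

**Theorem 5.1.** *As $a$ increases to $1/3$, we have $R(1/3)-R(a)=\Theta\big((1/3-a)^\kappa\big)$.*

**Corollary 5.2.** *The function $R$ is not algebraic on any interval $(1/3-\varepsilon,1/3)$.*

*Proof.* By Niven's theorem, a rational multiple of $\pi$ can have a rational cosine only if that cosine is $0$, $\pm\frac12$ or $\pm1$. Since $\cos2\omega=13/19$, the exponent $\kappa$ is irrational. Distinct monomials in $1/3-a$ and $R(1/3)-R(a)$ therefore have distinct orders of magnitude. No nonzero polynomial in these two quantities can vanish identically. $\square$

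For the proof of the theorem, let $a\in[1/4,1/3)$ and $\delta=(h-a)/a=\Theta(1/3-a)$. Constants below do not depend on $a$. Write
$$\langle F\rangle=a\,\mathbb E\sum_{t<T}F(x_t,z_t).$$
By Case 1 of Theorem 3.3, $T$ has exponential tails. So for every $F$ of polynomial growth, (1) gives
$$\mathbb E[F(x_T,0)]-F(x_0,z_0)=\langle\mathcal LF\rangle+\delta\langle\nabla_HF\rangle. \tag{7}$$

Let $\rho=\xi+z$ and $A_\lambda=\langle z\rho^\lambda\rangle$. Call the states with $x\in\{0,0',1\}$ the *edge*. Call a function *small* if it is $O(z)$ on the edge and $O(1)$ elsewhere.

**Claim 5.3.** *For the walk from $(0,k)$, every small function $F$ satisfies $\langle|F|\rangle=O(k^2)$.*

*Proof.* The proof of Theorem 3.2 (1) gives $\langle1\rangle\le f(0,k)/3=O(k^2)$. We have $\mathcal L(z^2)=3-2z$ for $x\in\{0,0'\}$ and $\mathcal L(z^2)=2$ elsewhere, while $\nabla_H(z^2)\le0$. So (7) gives
$$2\big\langle z\,\mathbf 1[x\in\{0,0'\}]\big\rangle\le k^2+3\langle1\rangle.$$
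Finally, each visit to $(1,z)$ is followed by a visit to $(0',z)$ with probability $h\ge1/3$. $\square$

**Claim 5.4.** *For the walk from $(0,1)$,*
$$\text{(a) } \delta A_\kappa=\Theta(1),\qquad \text{(b) } A_0=\Theta(\delta A_1)+O(1),\qquad \text{(c) } \delta A_2=O(A_1).$$

*Proof.* Let $F(\xi,z)$ be smooth away from the origin in the closed quadrant, and homogeneous of degree at most 3. Suppose that
$$2\,\partial_\xi F=5\,\partial_zF\quad\text{on the line }\xi=0. \tag{8}$$
On the edge, $\xi$ is bounded. Taylor's theorem then gives, for each of the three moves,
$$\nabla F=\tfrac12\,(\nabla w)\,\partial_zF\big|_{\xi=0}+O(z).$$
Since $\mathcal Lw=0$ and $-3\le\nabla_Hw\le-1$ there, on the edge we have
$$\mathcal LF=O(z),\qquad \nabla_HF=-\Theta(1)\,\partial_zF\big|_{\xi=0}+O(z). \tag{9}$$

(a) Let $\nu=2+\kappa$, $\zeta=\xi+ze^{\mathrm i\pi/3}$ and $V=\operatorname{Im}\zeta^\nu$. Then $V=0$ when $z=0$. Condition (8) reads
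$$2\sin\frac{(\nu-1)\pi}3=5\sin\frac{\nu\pi}3,\qquad\text{that is,}\qquad \tan\frac{\nu\pi}3=-\frac{\sqrt3}4.$$
It holds because $\nu\pi/3=\pi-\omega$. Also $\partial_zV|_{\xi=0}=\nu z^{\nu-1}\sin\omega$.

For $x\ge2$, the three moves add $e^{\mathrm i\pi/3}$, $e^{-\mathrm i\pi/3}$ and $-1$ to $\zeta$. These numbers sum to zero, and so do their squares. Hence $\mathcal LV=O(\rho^{\nu-3})=O(1)$. Moreover $\partial_\xi V=\nu\operatorname{Im}\zeta^{\nu-1}=\Theta(z\rho^\kappa)$, since $0\le\arg\zeta\le\pi/3$.

Together with (9), this shows that $\mathcal LV$ is small, and that $\nabla_HV$ is $-\Theta(z\rho^\kappa)$ plus a small function. For the walk from $(0,k)$, equation (7) and Claim 5.3 give
$$\operatorname{Im}\big(1+ke^{\mathrm i\pi/3}\big)^\nu=\Theta\big(\delta\langle z\rho^\kappa\rangle\big)+O(k^2).$$
Taking $k=1$ gives $\delta A_\kappa=O(1)$. The left side is asymptotic to $k^\nu\sin\omega$, and $\nu>2$. So for a large fixed $k$, the quantity $\delta\langle z\rho^\kappa\rangle$ is bounded away from zero. The walk from $(0,1)$ reaches $(0,k)$ with probability at least $4^{1-k}$, which proves (a).

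(b) Let $P=2z^3+15\xi z(\xi+z)$. It vanishes when $z=0$, satisfies (8), and has $\partial_zP|_{\xi=0}=6z^2$. For $x\ge2$, direct expansion gives
$$\mathcal LP=12z,\qquad \nabla_HP=-15z(2\xi+z-1).$$
By (9), up to small functions we have $\mathcal LP=12z$ and $\nabla_HP=-\Theta(z\rho)$ in all states. Now apply (7) and Claim 5.3.

(c) Let $Q=zw^3$. Summing over the three moves,
$$\mathcal LQ=z\,\mathcal L(w^3)+w^3\mathcal Lz+3w^2\sum(\nabla z)(\nabla w)+O(w).$$
Here $\mathcal L(w^3)=O(w)$ and $\mathcal Lz\le0$. The sum equals $-1$ for $x\ge2$, while $w^2=O(z\rho)$ on the edge. So $\mathcal LQ$ is at most a constant times $z\rho$.

An honest block lowers $w$ by at least one and does not raise $z$, so $\nabla_HQ\le-zw^2\le-z\rho^2$. Equation (7) gives $\delta A_2=O(A_1+1)$, and $A_1\ge1/4$. $\square$

*Proof of Theorem 5.1.* Since $A_0\ge1/4$, part (b) gives $A_1=O(A_0/\delta)$. By Hölder's inequality,
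$$A_\kappa\le A_0^{1-\kappa}A_1^\kappa=O(A_0\,\delta^{-\kappa}),$$
so (a) gives $A_0=\Omega(\delta^{\kappa-1})$. Hölder's inequality with (a) and (c) also gives
$$A_1^{2-\kappa}\le A_\kappa A_2^{1-\kappa}=O\big(\delta^{\kappa-2}A_1^{1-\kappa}\big).$$
Hence $A_1=O(\delta^{\kappa-2})$, and (b) yields $A_0=\Theta(\delta^{\kappa-1})$.

Now apply (7) to $f$. The table in Section 3.2 shows that $-6z\le\nabla_Hf\le-z$. Writing $u(a)=\Pr[x_T=1]$, we get
$$3U(a)=6-u(a)-\Theta(\delta A_0)=6-u(a)-\Theta(\delta^\kappa).$$

Couple the walks for $a$ and for $1/3$ so that the finders differ with probability $2(1/3-a)$ in each slot. The second walk lasts at most 6 slots in expectation, so $u(a)-u(1/3)=O(\delta)$. With (2) and $\kappa<1$, this gives $U(1/3)-U(a)=\Theta(\delta^\kappa)$.

By Proposition 3.1, $R$ is a smooth function of $(a,U)\in[1/4,1/3]\times[0,2]$ with a positive derivative in $U$. The theorem follows. $\square$

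## 6 Discussion

With one selfish attacker, a takeover is preceded by a revenue close to 100% and by very long rounds. With an insightful pool of the same size, there need be no such warning. At $a=1/3$, a round that the insightful pool opens with two blocks lasts at most six more slots on average, and the pool earns less than 39%. An arbitrarily small increase in $a$ gives it everything in the long run.

Several questions remain. The value of $R^*(1/3,1/3)$ is open: our bounds place it between $41/107$ and $1-c$. We have also kept the selfish pool's strategy fixed, as in the three-pool model of [1], and it would be interesting to know whether the jump survives when that pool responds. Finally, with more pools spying on one another, the walk has more dimensions, and we do not know which distributions of power produce a jump.
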